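# Kendall's tau in restricted spectral norm: weak sign moments and dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Liu bounded the restricted spectral norm error of the Kendall's tau matrix, and of its sine transform, for independent observations satisfying a sign sub-Gaussian condition. They asked whether that condition is necessary and whether the rate survives serial dependence. We prove a bound for any stationary sequence in which the condition is replaced by a moment of any order above two, taken along sparse directions only. The leading term is $\sqrt{\Lambda s\log(ed/s)/n}$, where $\Lambda$ is the squared moment norm. It loses no logarithm to heavy tails or to sufficiently fast mixing. For transelliptical data whose $\beta$-mixing coefficients decay geometrically, or like $k^{-\kappa}$ with $\kappa>1$, we determine the worst-case error up to constants, and hence the sample size at which the independent-data rate sets in. We also show that second moments do not suffice for any estimator.

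## 1. Introduction

Sparse principal component analysis, sparse regression and graphical modelling start from a pilot estimate of a correlation matrix. Their accuracy is governed by its error along sparse directions. For heavy-tailed data, a standard pilot is the Kendall's tau matrix $\hat T$ or its transform $\hat\Sigma=[\sin(\frac\pi2\hat T_{jk})]$. These estimate the population Kendall matrix $T$ and, in the transelliptical model, the latent correlation matrix $\Sigma$.

Let $n$, $d$ and $s$ be the sample size, dimension and sparsity, and put
$$H:=\log(ed/s).$$
Let $S=\operatorname{sign}(X-\tilde X)$, where $\tilde X$ is an independent copy of an observation $X$. The main theorem of Han and Liu [13, Theorem 4.11] assumes independent observations, $sH/n\to0$, and an exponential moment bound on $(v^TS)^2$ called the sign sub-Gaussian condition. It gives
$$\|\hat T-T\|_{2,s}=O_P\Big(\|T\|_2\sqrt{\tfrac{sH}{n}}\Big),\qquad 
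\|\hat\Sigma-\Sigma\|_{2,s}=O_P\Big(\|\Sigma\|_2\sqrt{\tfrac{sH}{n}}+\tfrac{s\log d}{n}\Big).\tag{1.1}$$
Their Remark 4.10 asks whether the condition is necessary. Their Section 6 asks whether the same square-root dependence on $s$ holds for mixing data. We address both questions through the sparse sign moments
$$\Lambda_q:=\sup_{\|v\|_2=1,\ \|v\|_0\le s}\big(\mathbb E|v^TS|^q\big)^{2/q}.$$

First, for independent observations from any distribution and any fixed $p\in(2,3]$, we show that
$$\mathbb E\|\hat T-T\|_{2,s}\le C_p\Big(\sqrt{\frac{\Lambda_p\,sH}{n}}+\frac{sH}{n}\Big).$$
This weakens the hypothesis of (1.1) and replaces $\|T\|_2$ by at most a multiple of its square root. At $p=2$ the corresponding statement fails for every estimator.

Secondly, our main result, Theorem 4.1, removes independence. For a stationary transelliptical sequence with mixing coefficients $\beta(k)\le(\Gamma/k)^\kappa$, $\kappa>1$, it gives
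$$\mathbb E\|\hat\Sigma-\Sigma\|_{2,s}\le C_\kappa\Big(\sqrt{\frac{\Gamma\|\Sigma\|_{2,s}\,sH}{n}}+\min_{L\ge1}\Big\{\frac{LsH}{n}+s\beta(L)\Big\}\Big).\tag{1.2}$$
The first term is a minimax lower bound whenever it is below $\|\Sigma\|_{2,s}$. The second is attained by $\hat\Sigma$ for every prescribed decay of the mixing coefficients.

### 1.1. Discussion with related works

For independent data, Wegkamp and Zhao [23] obtained spectral norm bounds containing a factor $\log d$. Mitra and Zhang [18] dispensed with the sign sub-Gaussian condition for Gaussian copulas, with a bound linear in $\|\Sigma\|_{2,s}$. Barber and Kolar [1] proved that $S$ is sub-Gaussian in the transelliptical model, with a constant depending on the condition number of $\Sigma$. Recently, Zhao [25] obtained the leading term $\{\|\Sigma\|_{2,s}\,s(\log d+\log\log n)/n\}^{1/2}$ for the normal-score matrix under a Gaussian copula.

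For dependent data, Han and Liu [12] obtained a rate proportional to $s\sqrt{\log d/n}$. Scalar inequalities for $U$-statistics, such as that of Han [11], control the entries and likewise give a factor $s$. The usual blocking argument (Yu [24]) inflates the leading term by the square root of the block length, which must grow with $n$. We avoid this loss by coupling at every dyadic scale. The coupling errors are sign vectors restricted to rare events. Their low moments are small even when their sub-Gaussian norms are not, so the moment theorem is the tool that this argument needs.

Covariance estimation with $2+\varepsilon$ moments in the full spectral norm was studied by Srivastava and Vershynin [20] and Tikhomirov [21]. The work closest to our method is that of Burstein, Iosevich and Krause [6]. They proved that order $s\log(2s)\log(2ed/s)$ random rows of a flat orthogonal matrix form a restricted isometry of fixed accuracy. The multiplicative-weights descent with one entropy budget for all levels, used in Section 5.2, is their idea. The splitting into levels follows Bourgain [5] and Haviv and Regev [14]. We combine these with sample compression [17], a PAC-Bayesian change of measure [7] and Poisson-type tails, so that a moment above two removes the factor $\log(2s)$. The subspaces in Section 5.4 come from Błasiok et al. [3].

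### 1.2. Notation system

Let $\mathbb S_s$ be the set of unit vectors in $\mathbb R^d$ with at most $s$ nonzero entries. For a symmetric matrix $M$, $\|M\|_2$ is the spectral norm and
$$\|M\|_{2,s}:=\sup_{v\in\mathbb S_s}|v^TMv|.$$
This is the quantity bounded in the proof of [13, Theorem 4.11], although the notation section of that paper prints $\|Mv\|_2$. It equals $\|M\|_2$ when $s=d$.

We write $\circ$ for the entrywise product and $\mathrm{KL}$ for relative entropy, and set $\operatorname{sign}(0)=0$. The letters $C,c$ denote positive constants, which are absolute unless a parameter appears as a subscript. Throughout, $n\ge2$ and $1\le s\le d$.

### 1.3. Paper organization

Section 2 fixes the model. Sections 3 and 4 state the results for independent and dependent data, and Section 5 proves them. Section 6 records what remains open. The Appendix states the quoted results (A1)–(A6).

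## 2. Preliminaries and background overview

### 2.1. Kendall's tau matrix and sign moments

Let $(x_i)_{i\in\mathbb Z}$ be strictly stationary, with each $x_i$ distributed as $X\in\mathbb R^d$. Define
$$\hat T:=\binom n2^{-1}\sum_{1\le i<i'\le n}\operatorname{sign}(x_i-x_{i'})\operatorname{sign}(x_i-x_{i'})^T,\qquad T:=\mathbb E SS^T.$$
The moments $\Lambda_q$ increase with $q$ and satisfy $\|T\|_{2,s}=\Lambda_2\le\Lambda_q\le s$ for $q\ge2$.

The sign sub-Gaussian condition requires, for all unit vectors $v$ and all $|t|<c/\|T\|_2$,
$$\mathbb E\exp\{t((v^TS)^2-v^TTv)\}\le\exp(K\|T\|_2^2t^2).$$
Expanding at $t=0$ shows that it implies
$$\Lambda_4\le\sqrt{2K+1}\,\|T\|_2.\tag{2.1}$$

The mixing coefficient $\beta(k)\in[0,1]$ is the total variation distance between the joint law of $((x_i)_{i\le0},(x_i)_{i\ge k})$ and the product of its two marginals. It is at most the $\phi$-mixing coefficient.

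### 2.2. Transelliptical distribution family

The vector $X$ is transelliptical if $(f_1(X_1),\dots,f_d(X_d))^T$ has the law of $\xi AU$ for some strictly increasing functions $f_j$. Here $U$ is uniform on a unit sphere, $\xi>0$ is independent of $U$, and $\Sigma=AA^T$ has unit diagonal. We take the margins to be continuous, so that $\Sigma_{jk}=\sin(\frac\pi2T_{jk})$. The model enters only through the next lemma. Part (i) is a direct consequence of an inequality of Chen, Dafnis and Paouris [8].

**Lemma 2.1.** *Let $X$ be transelliptical.*

*(i) $\Lambda_q\le Cq\|\Sigma\|_{2,s}$ for every $q\ge2$.*

*(ii) For every data set, $\|\hat\Sigma-\Sigma\|_{2,s}\le4\|\hat T-T\|_{2,s}$.*

## 3. Rate of convergence for independent data

**Theorem 3.1.** *Let $x_1,\dots,x_n$ be independent copies of any random vector. For $2<p\le3$ put*
$$\delta_n:=\sqrt{\frac{\Lambda_p\,sH}{(p-2)n}}+\frac{sH}{(p-2)n}.$$
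*Then $\mathbb E\|\hat T-T\|_{2,s}\le C\delta_n$. For $0<\alpha<1$, with probability at least $1-\alpha$,*
$$\|\hat T-T\|_{2,s}\le C\Big(\delta_n+\Lambda_4\sqrt{\frac{\log(1/\alpha)}n}+\frac{s\log(1/\alpha)}n\Big).$$

Taking $p=3$ and using (2.1) and Lemma 2.1 recovers both rates in (1.1), with the spectral norms replaced by their square roots.

**Remark 3.2.** A bound on $\Lambda_4$ is strictly weaker than the sign sub-Gaussian condition. Let $X=R\zeta$, where $\zeta\in\{-1,1\}^d$ is random and $R$ is independent and uniform on $(0,1)$. Then $S=\zeta$ if $R>\tilde R$, and $S=-\tilde\zeta$ if $R<\tilde R$. So $SS^T$ has the law of $\zeta\zeta^T$.

Let $\zeta$ be the all-ones vector with probability $d^{-2}$, and uniform otherwise. Then $\mathbb E(v^TS)^4\le4$ for all unit $v$. In one direction, however, $(v^TS)^2=d$ with probability at least $d^{-2}$. The sign sub-Gaussian condition therefore fails as $d\to\infty$.

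The next result shows that the exponent must exceed two.

**Proposition 3.3.** *Let $s\ge4$, $2\le\lambda\le s$, $r=s/\lambda$ and $n\ge rH\log(er)$. Over all distributions with continuous margins and $\|T\|_{2,s}\le\lambda$,*
$$\inf_{\check T}\sup\ \mathbb E\|\check T-T\|_{2,s}\asymp\sqrt{\frac{\lambda sH\log(er)}{n}},$$
*where the infimum is over all estimators. The matrix $\hat T$ attains this order.*

The upper bound is Theorem 3.1 with $p-2=1/\log(er)$. Hence the factor $(p-2)^{-1/2}$ in the leading term cannot be replaced by one of smaller order as $p\downarrow2$.

## 4. Rate of convergence for dependent data

We now state the main result. It makes no assumption beyond stationarity.

**Theorem 4.1.** *Let $2<p\le3$, $q\ge p$, and let $L\ge1$ be an integer. Put*
$$G_L:=1+\sum_{1\le k<L}k^{-1/2}\beta(k)^{1/p-1/q},$$
*with $0^0=1$. Then*
$$\mathbb E\|\hat T-T\|_{2,s}\le C\Big(G_L\sqrt{\frac{\Lambda_q\,sH}{(p-2)n}}+\frac{LsH}{(p-2)n}+s\beta(L)\Big).$$

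For independent data, $L=1$ and $q=p$ give back the expectation bound of Theorem 3.1. For a nonincreasing sequence $b$ with values in $[0,1]$, define
$$R_n(b):=\min_{L\ge1}\Big\{\frac{LsH}{n}+s\,b(L)\Big\}.$$

**Corollary 4.2.** *Let $X$ be transelliptical and $\beta(k)\le(\Gamma/k)^\kappa$, with $\Gamma\ge1$ and $\kappa>1$. Then*
$$\mathbb E\|\hat T-T\|_{2,s}+\mathbb E\|\hat\Sigma-\Sigma\|_{2,s}\le C_\kappa\Big(\sqrt{\frac{\Gamma\|\Sigma\|_{2,s}\,sH}{n}}+R_n(\beta)\Big).$$

Both terms are needed, even when $X$ is Gaussian.

**Theorem 4.3.** *There is an absolute constant $C_0\ge1$ such that the following hold for $s\ge32$.*

*(a) Let $n\ge C_0H$. For every nonincreasing $b$ with values in $[0,1]$, there is a stationary sequence with marginal law $N(0,I_d)$ and $\beta\le b$ such that*
$$\mathbb E\|\hat\Sigma-I_d\|_{2,s}\ge cR_n(b).$$

*(b) Let $2\le\lambda\le s$ and $0<\varrho\le1$. Over stationary sequences with marginal law $N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with $\|\Sigma\|_2\le\lambda$, and with $\beta(k)\le(1-\varrho)^k$,*
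$$\inf_{\check\Sigma}\sup\ \mathbb E\|\check\Sigma-\Sigma\|_{2,s}\ge c\min\Big\{\lambda,\sqrt{\frac{\lambda sH}{1+n\varrho}}\Big\}.$$

**Corollary 4.4.** *Let $s\ge32$, $2\le\lambda\le s$, $r=s/\lambda$, $\Gamma\ge1$ and $n\ge C_0\Gamma rH$. Consider the stationary sequences with transelliptical marginal law, $\|\Sigma\|_{2,s}\le\lambda$ and $\beta\le b$. The supremum of $\mathbb E\|\hat\Sigma-\Sigma\|_{2,s}$ over this class has the following order, and so does that of $\mathbb E\|\hat T-T\|_{2,s}$. Constants in the second row depend on $\kappa>1$.*

| $b(k)$ | Worst-case error | First term dominates exactly when |
|---|---|---|
| $\min\{1,e^{1-k/\Gamma}\}$ | $\sqrt{\dfrac{\Gamma\lambda sH}{n}}+\dfrac{\Gamma sH\log(er)}{n}$ | $n\gtrsim\Gamma H\,r\log^2(er)$ |
| $\min\{1,(\Gamma/k)^\kappa\}$ | $\sqrt{\dfrac{\Gamma\lambda sH}{n}}+s\Big(\dfrac{\Gamma H}{n}\Big)^{\kappa/(\kappa+1)}$ | $n\gtrsim\Gamma H\,r^{(\kappa+1)/(\kappa-1)}$ |

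Thus the rate that Han and Liu asked about holds, with effective sample size $n/\Gamma$, above the thresholds in the last column.

## 5. Technical proofs

### 5.1. Proof of Lemma 2.1

(i) The vector $\xi U-\tilde\xi\tilde U$ is spherically symmetric. It is almost surely nonzero, because the margins are continuous. Hence $S$ has the law of $\operatorname{sign}(Z)$ with $Z\sim N(0,\Sigma)$. Let $\lambda=\|\Sigma\|_{2,s}$ and $v\in\mathbb S_s$. Applying (A5) on the support of $v$ gives
$$\mathbb Ee^{tv^TS}\le\prod_j\cosh(\lambda tv_j)^{1/\lambda}\le e^{\lambda t^2/2}.$$
The usual sub-Gaussian moment bound now yields (i).

(ii) We use Schur products and a power series, as in [13, 23]. Let $A$ be positive semidefinite with diagonal at most one, and let $g\sim N(0,A)$. The identity
$$v^T(A\circ M)v=\mathbb E(v\circ g)^TM(v\circ g)$$
shows that $\|A\circ M\|_{2,s}\le\|M\|_{2,s}$. Both $T$ and $\hat T$ are such matrices, and
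$$\hat T^{\circ k}-T^{\circ k}=\sum_{l=0}^{k-1}\hat T^{\circ l}\circ T^{\circ(k-1-l)}\circ(\hat T-T).$$
This matrix therefore has norm at most $k\|\hat T-T\|_{2,s}$. Summing the sine series gives the constant $\frac\pi2\cosh\frac\pi2<4$. ∎

### 5.2. A bound for independent sign vectors

Both upper bounds rest on the following proposition.

**Proposition 5.1.** *Let $V,V_1,\dots,V_m$ be i.i.d. with law $P$ on $\mathcal X=\{-1,0,1\}^d$. Let $p=2+\gamma$ with $0<\gamma\le1$, and suppose $(\mathbb E|v^TV|^p)^{2/p}\le\lambda$ for all $v\in\mathbb S_s$. Then*
$$\mathbb E\Big\|\sum_{i=1}^m(V_iV_i^T-\mathbb EVV^T)\Big\|_{2,s}\le C\Big(\sqrt{\frac{m\lambda sH}{\gamma}}+\frac{sH}{\gamma}\Big).$$

*Proof.* Since $|v^TV|\le\sqrt s$, we may assume $0<\lambda\le s$. Put $r=s/\lambda$ and $D=rH$. Let $\mathcal F$ consist of the functions $f(x)=v^Tx/\sqrt\lambda$ with $v\in\mathbb S_s$. These satisfy $|f|\le\sqrt r$ and $P|f|^p\le1$. With $\nu(g)=\sum_i(g(V_i)-Pg)$, we must show that
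$$\mathbb E\sup_{f\in\mathcal F}|\nu(f^2)|\le C\big(\sqrt{mD/\gamma}+D/\gamma\big).\tag{5.1}$$
The plan is to cover each level set of $f$ by sets that have small measure and short descriptions.

**Step 1: mixtures.** For $\omega\in\{0,\pm1,\dots,\pm d\}$ define $\varphi_0=0$ and $\varphi_{\pm k}(x)=\pm\sqrt r\,x_k$. Let $\rho_0(0)=1/2$ and $\rho_0(\pm k)=1/(4d)$.

Given $f$, let $\rho_f$ put mass $|v_k|/\sqrt s$ on $\operatorname{sign}(v_k)k$ for each $k$, and its remaining mass on $0$. Then $f=\sum_\omega\rho_f(\omega)\varphi_\omega$. By Jensen's inequality,
$$\mathrm{KL}(\rho_f\|\rho_0)\le\log\sum_\omega\frac{\rho_f(\omega)^2}{\rho_0(\omega)}\le\log(2+4d/s)\le2H.\tag{5.2}$$
The class $\mathcal F$ is symmetric. So for fixed $y_1,\dots,y_N\in\mathcal X$ and independent uniform signs $\sigma_i$, (A1) gives
$$\mathbb E\sup_f\Big|\sum_i\sigma_if(y_i)\Big|\le\inf_{\theta>0}\frac{2H+\theta^2rN/2}{\theta}=2\sqrt{ND}.\tag{5.3}$$

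**Step 2: levels.** Let $J=\lfloor\log_2\sqrt r\rfloor$. For $0\le j\le J$ put
$$\psi_j(y)=\frac{\min(y^2,4^{j+1})-\min(y^2,4^j)}{3\cdot4^j}.$$
This function takes values in $[0,1]$, vanishes for $|y|\le2^j$, and is $2^{1-j}$-Lipschitz. Moreover,
$$f^2=\min(f^2,1)+3\sum_{j=0}^J4^j\psi_j(f).\tag{5.4}$$
By (A2) and (5.3), the first term contributes at most $C\sqrt{mD}$ to (5.1).

For a fixed $B\subset\mathcal X$ let $Z_j(B)=\sup_f|\nu(\psi_j(f)1_B)|$. Apply (A2) and (5.3) to the sample points that lie in $B$. This gives $\mathbb EZ_j(B)\le C2^{-j}\sqrt{mP(B)D}$. By (A3) and $e^\theta-1-\theta\le\theta^2e^\theta/2$, for every $\theta>0$,
$$\mathbb Ee^{\theta Z_j(B)}\le e^{\theta F_j(B,\theta)},\qquad F_j(B,\theta):=Ce^{2\theta}\Big(2^{-j}\sqrt{mP(B)D}+\theta mP(B)\Big).\tag{5.5}$$
The same bound holds if $\nu$ sums over any fixed subset of the indices.

**Step 3: the descent.** A *label* is either a point $x\in\mathcal X$ or an index $i\le m$. The label $i$ stands for the point $V_i$. Define a nonrandom probability on labels by $\mu(x)=P(\{x\})/2$ and $\mu(i)=1/(2m)$. For $u\ge0$ set
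$$a_{ju}=2^{j-u-3},\qquad \eta_{ju}=16^{-j-u-1}.$$

Fix the sample and $f$. For each $u$, independently, run the following *pass*. Start with $\rho=\rho_0$ and visit the levels $j=J,J-1,\dots,0$ without resetting $\rho$. At level $j$, let $h=\sum_\omega\rho(\omega)\varphi_\omega$, and call a label bad if $|f-h|>a_{ju}$ at its point.

- If the bad labels have $\mu$-mass at most $\eta_{ju}$, write the symbol "stop", set $h_{ju}=h$, and move to the next level.
- Otherwise, draw a label from $\mu$ conditioned on being bad. Let $x$ be its point and $\sigma=\operatorname{sign}(f(x)-h(x))$. Write the symbol (label, $\sigma$). Multiply $\rho(\omega)$ by $\exp(\sigma a_{ju}\varphi_\omega(x)/r)$, renormalize, and repeat at the same level.

Since $|\varphi_\omega|\le\sqrt r$, Hoeffding's lemma shows that an update with $a=a_{ju}$ lowers $\mathrm{KL}(\rho_f\|\rho)$ by
$$\frac{\sigma af(x)}r-\log\sum_\omega\rho(\omega)e^{\sigma a\varphi_\omega(x)/r}\ \ge\ \frac ar|f(x)-h(x)|-\frac{a^2}{2r}\ \ge\ \frac{a^2}{2r}.$$
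By (5.2), every pass terminates. The numbers $N_{ju}$ of updates satisfy $\sum_jN_{ju}a_{ju}^2\le4D$. As $4^J\le r\le D$,
$$\sum_j4^j(N_{ju}+1)\le C4^uD.\tag{5.6}$$

**Step 4: the covers.** Put
$$E_{ju}=\{|f-h_{ju}|>a_{ju}\},\qquad A_{ju}=\{|h_{ju}|>2^j-3a_{ju}\},\qquad B_{ju}=A_{ju}\setminus\bigcup_{u'<u}A_{ju'}.$$
The set $E_{ju}$ has mass at most $2\eta_{ju}$ under both $P$ and the empirical measure. The triangle inequality and $a_{j,u-1}=2a_{ju}$ give
$$\{|f|>2^j\}\setminus A_{ju}\subset E_{ju},\qquad A_{j0}\subset\{|f|>2^{j-1}\}\cup E_{j0},$$
$$A_{ju}\setminus A_{j,u-1}\subset E_{ju}\cup E_{j,u-1}\quad(u\ge1).$$
Let $w_j=P(|f|>2^{j-1})+16^{-j}$. The last two inclusions, together with $P|f|^p\le1$ and $p\le3$, yield
$$P(B_{ju})\le4\cdot16^{-u}w_j,\qquad \sum_j2^{pj}w_j\le C.\tag{5.7}$$
For each $j$, the sets $B_{ju}$ are disjoint. So the first inclusion gives, for any integer $U\ge0$,
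$$|\nu(\psi_j(f))|\le\sum_{u=0}^UZ_j(B_{ju})+2m\eta_{jU}.\tag{5.8}$$

**Step 5: change of measure.** Let $c_{ju}$ be the word obtained by concatenating what passes $0,\dots,u$ write, each up to and including its stop at level $j$. It belongs to the set $\mathcal C_{ju}$ of words that end with their $(u+1)(J-j+1)$-th stop.

Replaying the updates in any $c\in\mathcal C_{ju}$ defines a set $B(c)$, with $B(c_{ju})=B_{ju}$. This set depends only on $c$ and on those $V_i$ whose indices occur in $c$. In particular, computing it does not require $f$.

Give "stop" the weight $1/3$, and give (label, $\sigma$) the weight $\mu(\text{label})/3$. Let $\Pi(c)$ be the product of the weights of the symbols in $c$. The symbol weights sum to one and $\mathcal C_{ju}$ is prefix-free, so $\Pi(\mathcal C_{ju})\le1$. Define, with the update counts read from $c$,
$$\ell(c)=\sum_{u'\le u}\sum_{k\ge j}(N_{ku'}+1)\log(3/\eta_{ku'}).$$
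Let $\mathbb E_f$ denote expectation over the passes, given the sample and $f$. An update at level $k$ of pass $u'$ draws its label with probability at most $\mu(\text{label})/\eta_{ku'}$. Hence the probability that $c_{ju}=c$ is at most $e^{\ell(c)}\Pi(c)$.

Fix a nonrandom $\theta=\theta_{ju}\in(0,j+1]$ and a word $c\in\mathcal C_{ju}$. Remove from $\nu$ the indices that occur in $c$. Each changes $Z_j(B(c))$ by at most one and contributes at least $j+1$ to $\ell(c)$. The total change is therefore at most $\ell(c)/\theta$. Conditionally on the removed points, $B(c)$ is fixed and (5.5) applies to the others. It follows that
$$W_{ju}:=\sum_{c\in\mathcal C_{ju}}\Pi(c)\exp\{\theta Z_j(B(c))-\theta F_j(B(c),\theta)-\ell(c)\}$$
satisfies $\mathbb EW_{ju}\le1$. By (A1), simultaneously for all $f$,
$$\mathbb E_fZ_j(B_{ju})\le\mathbb E_f\Big[F_j(B_{ju},\theta_{ju})+\frac{2\ell(c_{ju})}{\theta_{ju}}\Big]+\frac{\log W_{ju}}{\theta_{ju}}.\tag{5.9}$$
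The last term does not depend on $f$, and its expectation is at most zero.

**Step 6: summation.** Let $0<\varepsilon\le\gamma/16$, and let $U$ be the largest integer with $8^U\varepsilon\le\gamma/16$. For $0\le u\le U$ take
$$\theta_{ju}=8^u\varepsilon(j+1).$$
Then $\theta_{ju}\le j+1$ and $e^{2\theta_{ju}}\le C2^{\gamma j/4}$. The next three estimates hold for every $f$ and every outcome of the passes.

By (5.7) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\sum_{j,u}4^jF_j(B_{ju},\theta_{ju})&\le C\sqrt{mD}\sum_j2^{-\gamma j/4}\sqrt{2^{pj}w_j}+Cm\varepsilon\sum_j(j+1)2^{-3\gamma j/4}\,2^{pj}w_j\\&\le C\sqrt{mD/\gamma}+Cm\varepsilon/\gamma.\end{aligned}$$

Next, $\log(3/\eta_{ku'})\le4(k+1)(u'+1)$ and $\sum_{j\le k}4^j/(j+1)\le2\cdot4^k/(k+1)$. With (5.6), these give
$$\sum_{j,u}\frac{4^j\ell(c_{ju})}{\theta_{ju}}\le\frac C\varepsilon\sum_u8^{-u}\sum_{u'\le u}(u'+1)\sum_k4^k(N_{ku'}+1)\le\frac{CD}\varepsilon.$$

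Finally, by the choice of $U$,
$$\sum_j4^jm\eta_{jU}\le Cm8^{-U-1}\le Cm\varepsilon/\gamma.$$

Apply $\mathbb E_f$ to (5.8), insert (5.9), and sum with the weights in (5.4). Taking the supremum over $f$ and then the expectation gives
$$\mathbb E\sup_f|\nu(f^2)|\le C\big(\sqrt{mD/\gamma}+m\varepsilon/\gamma+D/\varepsilon\big).$$
The choice $\varepsilon=\min\{\gamma/16,\sqrt{\gamma D/m}\}$ proves (5.1). ∎

### 5.3. Proof of Theorem 3.1

Let $m=\lfloor n/2\rfloor$ and $Z=\|\sum_{i\le m}(S_iS_i^T-T)\|_{2,s}$, where the $S_i$ are independent copies of $S$. Following Hoeffding [15], write $\hat T$ as an average over permutations of means over $m$ disjoint pairs. Jensen's inequality then gives
$$\mathbb Eg(m\|\hat T-T\|_{2,s})\le\mathbb Eg(Z)$$
for every increasing convex $g$. Proposition 5.1 gives $\mathbb EZ\le Cm\delta_n$, which proves the first claim.

For the second, apply (A3) to the functions $\pm((v^TS)^2-v^TTv)/s$. These are bounded by one and have variance at most $\Lambda_4^2/s^2$. Take $g$ exponential and use Chernoff's bound. With probability at least $1-e^{-t}$,
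$$m\|\hat T-T\|_{2,s}\le\mathbb EZ+\sqrt{2t(m\Lambda_4^2+2s\,\mathbb EZ)}+st/3\le2\,\mathbb EZ+\Lambda_4\sqrt{2mt}+2st.\qquad∎$$

### 5.4. Proof of Proposition 3.3

Since $|v^TS|\le\sqrt s$, we have $\Lambda_p\le\lambda r^{1-2/p}$. This is at most $\sqrt e\,\lambda$ when $p-2=1/\log(er)$. The upper bound follows from Theorem 3.1.

*Repeating coordinates.* The following reduction is also used in Section 5.7. Let
$$g=\max\{1,\lfloor\lambda/4\rfloor\},\qquad s'=\lfloor s/g\rfloor\ge4,\qquad d'=\lfloor d/g\rfloor.$$
Then $g\asymp\lambda$, $s'\asymp r$ and $\log(ed'/s')\asymp H$. Take a model in dimension at most $d'$ whose target matrices have spectral norm at most $2$. Repeat every coordinate $g$ times, and append independent standard normal coordinates to reach dimension $d$. The new targets have spectral norm at most $2g\le\lambda$. Their $\|\cdot\|_{2,s}$ distances are at least $g$ times the original $\|\cdot\|_{2,s'}$ distances. Relative entropies are unchanged.

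*The hypotheses.* Let $N=\lfloor\log_2d'\rfloor$ and $k=\lfloor\log_2s'\rfloor-1$, and index coordinates by $a\in\mathbb F_2^N$. For a $k$-dimensional subspace $W$ and $0<\varepsilon\le2^{-k}$, draw $y\in\mathbb F_2^N$ with density
$$1+\varepsilon\sum_{a\in W\setminus\{0\}}(-1)^{a\cdot y}\ \ge\ 1-\varepsilon$$
relative to the uniform law. Set $X_a=R(-1)^{a\cdot y}$, with $R$ as in Remark 3.2. By that remark,
$$(T_W)_{aa'}=1\{a=a'\}+\varepsilon1\{a+a'\in W\setminus\{0\}\},\qquad\|T_W\|_2\le2.$$
The null hypothesis has $y$ uniform and $T=I$.

Distinct subspaces share at most $2^{k-1}$ points. Testing on $2^{-k/2}1_W$ therefore shows that all these matrices, including $I$, are $\varepsilon2^{k-1}$-separated. The relative entropy of one observation from the null is at most the $\chi^2$-divergence, which is at most $\varepsilon^22^k$. Counting graphs of linear maps shows that there are at least $2^{k(N-k)}$ subspaces. So (A6) applies with
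$$\varepsilon2^k=c\min\big\{1,\sqrt{2^kk(N-k)/n}\big\}.$$
Since $2^k\asymp r$, $k\asymp\log(er)$ and $N-k\asymp H$, repeating coordinates finishes the proof. ∎

### 5.5. Proof of Theorem 4.1

Write $\gamma=p-2$. Round $L$ up to a power of two. This at most doubles $L$ and does not increase $\beta(L)$. Only indices $k$ up to half the rounded value will appear in the sum below, and these are smaller than the original $L$.

**Step 1: independent blocks.** Let $(\tilde x_i)$ be an independent copy of the whole sequence, and put $S_i=\operatorname{sign}(x_i-\tilde x_i)$. This sequence is stationary with the marginal law of $S$. Its mixing coefficients are at most $2\beta(k)$, because total variation is subadditive over products.

Fix an integer $M$ with $ML\le n$. For $l=1,2,4,\dots,L$, let $\Delta_l$ be the expected $\|\cdot\|_{2,s}$ norm of the sum of $ML/l$ independent copies of $\sum_{i=1}^l(S_iS_i^T-T)$. Proposition 5.1 gives
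$$\Delta_1\le C\big(\sqrt{n\Lambda_qsH/\gamma}+sH/\gamma\big).$$

We compare $\Delta_{2l}$ with $\Delta_l$. By (A4), there is a copy $(S_1^*,\dots,S_l^*)$ of $(S_1,\dots,S_l)$ that is independent of $(S_{1-l},\dots,S_0)$, and for which the events $E_k=\{S_k\ne S_k^*\}$ satisfy $\mathbb P(E_k)\le2\beta(k)$. Substituting this copy turns one block of length $2l$ into two independent blocks of length $l$.

Put $V_k=1_{E_k}S_k$ and $V_k^*=1_{E_k}S_k^*$. Since $S_k$ and $S_k^*$ have the same law,
$$S_kS_k^T-S_k^*S_k^{*T}=(V_kV_k^T-\mathbb EV_kV_k^T)-(V_k^*V_k^{*T}-\mathbb EV_k^*V_k^{*T}).$$
By Hölder's inequality, both $V_k$ and $V_k^*$ satisfy the hypothesis of Proposition 5.1 with
$$\lambda=\Lambda_q\,(2\beta(k))^{2/p-2/q}.$$
Take $ML/(2l)$ independent copies of this coupling. For each fixed $k$, apply the proposition across the copies. This gives
$$\Delta_{2l}\le\Delta_l+C\sum_{k=1}^l\Big(\beta(k)^{1/p-1/q}\sqrt{\frac{n\Lambda_qsH}{l\gamma}}+\frac{sH}\gamma\Big).$$
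The sum of $l^{-1/2}$ over dyadic $l\ge k$ is at most $Ck^{-1/2}$. Hence
$$\Delta_L\le\bar\Delta:=C\big(G_L\sqrt{n\Lambda_qsH/\gamma}+LsH/\gamma\big).\tag{5.10}$$

**Step 2: the $U$-statistic.** Let $K(x,y)=\operatorname{sign}(x-y)\operatorname{sign}(x-y)^T-T$, so that $\|K(x,y)\|_{2,s}\le s$. Grouping pairs by lag,
$$\binom n2(\hat T-T)=\sum_{k=1}^{n-1}\sum_{i=1}^{n-k}K(x_i,x_{i+k}).$$
The lags $k<2L$ contribute at most $2Lns$ in norm.

Fix $k\ge2L$. Split $\{1,\dots,n-k\}$ into consecutive intervals $I_a$ of length $L$. The leftover indices contribute at most $Ls$. The intervals $I_a$ and $I_a+k$ are at distance at least $L$.

Say that $a\ne a'$ conflict if $I_a\cup(I_a+k)$ and $I_{a'}\cup(I_{a'}+k)$ are at distance less than $L$. A conflict requires $|(a-a')L+z|<2L$ for some $z\in\{0,k,-k\}$. So each $a$ has at most 12 conflicts, and the indices $a$ can be split into 13 classes without conflicts.

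A class of size $M$ involves $2M$ intervals at mutual distance at least $L$, and $ML\le n$. By (A4), we may replace the data on these intervals by independent blocks, each of which differs from the original with probability at most $\beta(L)$. This changes the expected norm by at most $4ns\beta(L)$. After the replacement, the expected norm is $\Delta_L$ by stationarity.

Lag $k$ therefore contributes at most $13(\bar\Delta+4ns\beta(L))+Ls$. Sum over $k$, divide by $\binom n2$, and use (5.10). ∎

### 5.6. Proof of Corollary 4.2

Choose $p$ and $q$, depending only on $\kappa$, such that $a:=1/p-1/q>1/(2\kappa)$. For every $L$,
$$G_L\le1+\sum_{k\le\Gamma}k^{-1/2}+\sum_{k>\Gamma}k^{-1/2}(\Gamma/k)^{\kappa a}\le C_\kappa\sqrt\Gamma.$$
Apply Theorem 4.1 and Lemma 2.1, and minimize over $L$. ∎

### 5.7. Proof of Theorem 4.3

**Part (a).** Let $h=1+\lfloor\log_4(d/s)\rfloor$, so that $H/3\le h\le H$. Let $\delta$ be a small absolute constant and $L_0=\lfloor\delta n/h\rfloor$. Then $L_0\ge1$ if $C_0$ is large. Let $L$ be the least integer in $[1,L_0]$ with $b(L)\le Lh/n$, or $L=L_0$ if there is none. In the latter case we use $R_n(b)\le2s$. In both cases,
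$$R_n(b)\le CsLh/n.\tag{5.11}$$

*The sequence.* Let $Z_i$ be i.i.d. $N(0,I_d)$. Independently, mark each integer with probability $\pi_0=h/(4n)$. Let $x_i=Z_m$, where $m$ is the last mark in $(i-L,i]$. If there is no such mark, let $x_i=Z_i$. This sequence is stationary with marginal law $N(0,I_d)$, and $\beta(k)=0$ for $k\ge L$.

Now resample all marks and variables with nonpositive indices. This leaves $(x_i)_{i\ge1}$ unchanged unless an old or a new mark lies in $[2-L,0]$. So for $1\le k<L$, the minimality of $L$ gives
$$\beta(k)\le2(L-1)\pi_0\le b(L-1)\le b(k).$$

*The repeated observations.* Let $\mathcal I$ be the set of $i\in\{1,\dots,n\}$ with a mark in $(i-L,i]$, and let $w=|\mathcal I|$. Let $\mathcal E$ be the event that $[2-L,n]$ contains at most $h$ marks. On $\mathcal E$ we have $w\le hL\le\delta n$.

For each $i$, consider the event that exactly one mark lies in $(i-L,i]$ and at most $h-1$ lie in the rest of $[2-L,n]$. Independence and Markov's inequality give
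$$\mathbb E\,w1_{\mathcal E}\ge nL\pi_0(1-\pi_0)^{L-1}(1-2n\pi_0/h)\ge Lh/16.\tag{5.12}$$

Condition on marks for which $\mathcal E$ holds and $w\ge1$. Call a coordinate $j$ good if $\Phi(Z_{mj})\ge3/4$ for every mark $m\in[2-L,n]$, where $\Phi$ is the standard normal distribution function. The number of good coordinates is binomial with mean at least $d4^{-h}\ge s/4$. By Chebyshev's inequality, with probability at least $1/2$ there is a set $\mathcal J$ of $\lceil s/8\rceil$ good coordinates.

Condition also on such values of the marked $Z_m$, and write $\mathbb E'$ for the remaining expectation. The $x_i$ with $i\notin\mathcal I$ are still i.i.d. $N(0,I_d)$. For distinct $j,k\in\mathcal J$, split $\hat T_{jk}$ according to how many members of a pair lie in $\mathcal I$.

- Pairs inside $\mathcal I$ contribute at most $(w/n)^2$ in absolute value.
- A mixed pair has conditional mean $(2\Phi(Z_{mj})-1)(2\Phi(Z_{mk})-1)\ge1/4$, where $m$ is the relevant mark. These pairs contribute at least $w/(4n)$ in mean.
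- Pairs outside $\mathcal I$ contribute a centered variable $Y$. Hoeffding's inequality [15] gives $\mathbb E'|Y|^3\le Cn^{-3/2}$.

Also $|\hat T_{jk}|\le2w/n+|Y|$. Since $|\sin y-y|\le|y|^3/6$, for $\delta$ small and $C_0$ large,
$$\mathbb E'\hat\Sigma_{jk}\ge\frac\pi2\Big(\frac w{4n}-\frac{w^2}{n^2}\Big)-C\frac{w^3}{n^3}-Cn^{-3/2}\ge\frac w{5n}.$$
Testing on $1_{\mathcal J}$ and on the coordinate vectors shows that every symmetric $M$ satisfies
$$\|M\|_{2,s}\ge\frac1{2|\mathcal J|}\sum_{j\ne k\in\mathcal J}M_{jk}.$$
Hence $\mathbb E'\|\hat\Sigma-I_d\|_{2,s}\ge csw/n$. Together with (5.12) and (5.11), this proves (a).

**Part (b).** Take $s',d'$ from Section 5.4, and put $k=\lfloor s'/2\rfloor\ge2$ and $l=\lfloor d'/k\rfloor\ge2$. Consider the sets that contain one coordinate from each of $k$ disjoint groups of size $l$.

Apply Markov's inequality to $l^{|A\cap A'|}$. It shows that a uniformly random such set $A'$ meets a given one $A$ in more than $3k/4$ points with probability at most
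$$(2-1/l)^kl^{-3k/4}\le l^{-0.15k}.$$
Greedy selection therefore yields at least $l^{0.15k}$ sets, and so at least two, whose pairwise intersections have size at most $3k/4$.

For these sets and $0<\varepsilon\le1/2$, let
$$\Sigma_A=I+\frac\varepsilon k\big(1_A1_A^T-\operatorname{diag}(1_A)\big).$$
Testing on $1_A/\sqrt k$ shows that these matrices and $I$ are $\varepsilon/8$-separated. Also $\|\Sigma_A\|_2\le2$ and
$$\mathrm{KL}(N(0,\Sigma_A)\|N(0,I))\le\tfrac12\|\Sigma_A-I\|_F^2\le\varepsilon^2/2.$$

Let the sequence draw a fresh observation with probability $\varrho$ at each time, and otherwise repeat the previous one. Then $\beta(t)\le(1-\varrho)^t$ for all $t$. Revealing the refresh times shows that the relative entropy of the sample is at most $(1+n\varrho)\varepsilon^2/2$. Apply (A6) with $\varepsilon^2=c\min\{1,k\log l/(1+n\varrho)\}$. Since $k\log l\asymp sH/\lambda$, repeating coordinates proves (b). ∎

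### 5.8. Proof of Corollary 4.4

Corollary 4.2 applies to both rows, because $e^{1-x}\le(2/x)^2$. It gives the upper bound $\sqrt{\Gamma\lambda sH/n}+R_n(b)$, up to a constant.

Theorem 4.3(a) gives the lower bound $cR_n(b)$. Theorem 4.3(b) gives the other term, with $1-\varrho=e^{-1/\Gamma}$ in the first row and $1-\varrho=e^{-\kappa/\Gamma}$ in the second. Both lower bounds pass to $\hat T$ by Lemma 2.1(ii).

It remains to evaluate $R_n(b)$. Put $z=n/(\Gamma H)\ge r$. In the second row, the two terms balance at $L\asymp\Gamma z^{1/(\kappa+1)}$, so $R_n(b)\asymp sz^{-\kappa/(\kappa+1)}$. In the first row they balance at $L\asymp\Gamma\log(ez)$, so $R_n(b)\asymp s\log(ez)/z$. Finally,
$$\log(er)\le\log(ez)\le\log(er)+\sqrt{z/r},\qquad \frac sz\sqrt{z/r}=\sqrt{\frac{\Gamma\lambda sH}n}.$$
So $\log(ez)$ may be replaced by $\log(er)$ in the sum. ∎

## 6. Discussions

The fast rate for Kendall's tau requires neither exponential sign moments nor independence. Dependence changes the effective sample size and adds a remainder, which in our examples comes from about $\log(ed/s)$ long runs of repeated observations.

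The results have the following limits.

- Under dependence, the bounds are in expectation only.
- Under independence, the deviation bound contains the term $s\log(1/\alpha)/n$. Han and Liu have this term for $\hat\Sigma$, but under their stronger condition they avoid it for $\hat T$.
- Theorem 4.3(a) concerns the Kendall estimators, and other estimators may avoid the remainder.
- The upper bounds apply to $\phi$-mixing sequences, but the remainder is shown to be sharp only for classes defined by $\beta$-mixing.

## Appendix

The following known results are used without proof.

**(A1) Entropy inequality** [4, Chapter 4]. For a finitely supported probability $Q$ and a measure $\Pi$ on a countable set, $Qg\le\sum Q\log(Q/\Pi)+\log\Pi e^g$.

**(A2) Symmetrization and contraction** [16, Lemma 6.3 and Theorem 4.12]. For i.i.d. $V_i$ and independent uniform signs $\sigma_i$,
$$\mathbb E\sup_g\Big|\sum_i(g(V_i)-Pg)\Big|\le2\,\mathbb E\sup_g\Big|\sum_i\sigma_ig(V_i)\Big|.$$
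If $\psi$ is $a$-Lipschitz and $\psi(0)=0$, then for fixed points $y_i$,
$$\mathbb E\sup_f\Big|\sum_i\sigma_i\psi(f(y_i))\Big|\le2a\,\mathbb E\sup_f\Big|\sum_i\sigma_if(y_i)\Big|.$$

**(A3) Bousquet's inequality** [4, Theorem 12.5]. Let $Z=\sup_g\sum_{i\le m}g(V_i)$, with i.i.d. $V_i$ and a separable class satisfying $Pg=0$, $|g|\le1$ and $Pg^2\le\sigma^2$. For $\theta\ge0$,
$$\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le(m\sigma^2+2\mathbb EZ)(e^\theta-1-\theta).$$

**(A4) Couplings** (Goldstein [10], Berbee [2]; see also [9] and [19, Chapter 5]). Let $(Y_i)$ be stationary in a Polish space, with mixing coefficients $\beta_Y$. On an enlarged probability space, the following exist.

- A copy $(Y_i^*)_{i\ge1}$ of $(Y_i)_{i\ge1}$, independent of $(Y_i)_{i\le0}$, with $\mathbb P(Y_k^*\ne Y_k)\le\beta_Y(k)$ for all $k\ge1$ at once.
- For finitely many index intervals at mutual distance at least $L$, independent copies of the corresponding blocks, each differing from its original with probability at most $\beta_Y(L)$.

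**(A5) Gaussian Hölder inequality** [8, Theorem 1(i)]. If $Z\sim N(0,\Sigma)$ has unit variances and $\Sigma\preceq\lambda I$, then for nonnegative measurable $g_j$,
$$\mathbb E\prod_jg_j(Z_j)\le\prod_j\big(\mathbb Eg_j(Z_j)^\lambda\big)^{1/\lambda}.$$

**(A6) Many hypotheses** [22, Theorem 2.5]. Let $M\ge2$, and let $P_0,\dots,P_M$ have parameters at mutual distance at least $\delta$. If $\mathrm{KL}(P_j\|P_0)\le\frac1{10}\log M$ for all $j$, then every estimator has worst-case expected error at least $c\delta$.

## References

[1] Barber, R.F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* **46** 3422–3450.

[2] Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

[3] Błasiok, J., Lopatto, P., Luh, K., Marcinek, J. and Rao, S. (2019). An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *Proc. FOCS*.

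[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

[5] Bourgain, J. (2014). An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*. Springer.

[6] Burstein, W., Iosevich, A. and Krause, B. (2026). Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568.

[7] Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.

[8] Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280** 643–689.

[9] Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 393–427.

[10] Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete* **46** 193–204.

[11] Han, F. (2018). An exponential inequality for U-statistics under mixing conditions. *J. Theoret. Probab.* **31** 556–578.

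[12] Han, F. and Liu, H. (2013). Principal component analysis on non-Gaussian dependent data. *JMLR Workshop Conf. Proc.* **28** 240–248.

[13] Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli* **23** 23–57.

[14] Haviv, I. and Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *Proc. SODA*.

[15] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[16] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[17] Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, Univ. California, Santa Cruz.

[18] Mitra, R. and Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

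[19] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

[20] Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* **41** 3081–3111.

[21] Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.* **2018** 6254–6289.

[22] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[23] Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* **22** 1184–1226.

[24] Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22** 94–116.

[25] Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.
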